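\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\renewcommand{\top}{{\mathrm{T}}}
\newcommand{\lm}{\lambda}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Problem}
\newcommand{\pb}{\noindent\textbf{Proof. }}
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}

\title{A Short Convergence Proof for Adaptive Distributed Optimization of High-order Nonlinear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We give a short proof of Tang's theorem on distributed optimization by high-order agents with unknown dynamics and real-time gradients. The setting is unchanged: each agent is an integrator chain with a linearly parameterized nonlinearity whose regressor is locally bounded uniformly in time, the local costs are strongly convex with Lipschitz gradients, and the graph is undirected and connected. The proof adds three elementary derivative formulas, in which the terms containing the reference velocity cancel. It needs no stability lemma for the optimal signal generator, no converse Lyapunov theorem and no reduction of the state space. It also gives an explicit admissible range for the high-gain parameter, which depends on the graph only through the norm of its Laplacian. For a family of two-agent examples, this range is optimal within a factor of ten.

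\section{Introduction}

In distributed optimization, a network of agents must agree on the minimizer of a sum of costs, each known to one agent only. For single integrators, this can be achieved by primal-dual flows and their variants \cite{wang2011,kia2015}. The embedded design of Tang, Deng and Hong \cite{tang2019} extends the idea to high-order agents. A primal-dual flow serves as an optimal signal generator, and each agent tracks the reference that it produces.

Tang \cite{tang} applied this design to nonlinear agents with unknown parameters. In his main result, Theorem~1 of \cite{tang}, the gradients are measured at the actual outputs, so that the generator and the adaptive trackers form a feedback loop. The theorem states that all trajectories are bounded and all outputs converge to the minimizer when the tracking gain is high enough.

The difficulty is that the tracking error is driven by the velocity of the reference. This velocity involves the Lagrange multiplier, which is absent from the dissipation of the generator's natural energy. The proof in \cite{tang} therefore splits off the constant component of the multiplier and invokes exponential stability of the reduced generator, proved in \cite{tang2019} through uniform complete observability. It then applies a converse Lyapunov theorem, bounds the velocity by the reduced state, and tunes a composite function to absorb the cross terms.

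Other known tools shorten parts of this argument. Qu and Li \cite{qu2019} gave an explicit quadratic Lyapunov function for primal-dual flows. They assume a constraint matrix of full row rank and establish exponential decay by a Schur complement estimate. Their function can replace the observability argument and the converse theorem, but the reduction, the velocity bound and the composition remain. Related loops have been analyzed by singular perturbation \cite{bianchin2021}, by input-to-state stability and small gain \cite{liu2022}, and by an explicit Lyapunov function for a modified generator in reduced coordinates \cite{tang2020}. These analyses also rest on a stability estimate for the full state of the (reduced) optimization dynamics.

Our contribution is two-fold. First, we show that no such estimate is needed. We take the quadratic form of Qu and Li, but write the derivative of its cross term so that minus the squared reference velocity appears. This term cancels the one produced by the trackers, and Tang's theorem follows in full without any estimate of a decay rate. Second, under the same assumptions, the calculation gives a closed-form threshold for the high-gain parameter that does not involve the algebraic connectivity of the graph.

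Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:main} contains the controller and the proof. Section~\ref{sec:example} tests the threshold on an example, and Section~\ref{sec:con} concludes.

\textsl{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\col(\cdot)$ for stacking into a column, and ${\bf 1}$ for the all-one vector in $\R^N$. A local symbol without its agent index denotes the stacked vector, as in $r=\col(r_1,\dots,r_N)$. An undirected graph $\mathcal G$ on $\{1,\dots,N\}$ has weights $a_{ij}=a_{ji}\ge0$, and its Laplacian is the symmetric matrix $L$ defined by $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$.

\section{Problem formulation}\label{sec:formulation}

For $i=1,\dots,N$, agent $i$ has order $n_i\ge1$, state $x_i=\col(x_{1,i},\dots,x_{n_i,i})\in\R^{n_i}$, scalar input $u_i$, and dynamics
\begin{align}\label{sys:agent}
\begin{split}
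\dot x_{j,i}&=x_{j+1,i},\quad j=1,\dots,n_i-1,\\
\dot x_{n_i,i}&=\Delta_i(x_i,\theta_i,t)+u_i,\qquad y_i=x_{1,i}.
\end{split}
\end{align}
It holds a differentiable cost $f_i\colon\R\to\R$ and communicates with its neighbors in $\mathcal G$. The three assumptions are those of \cite{tang}.

\begin{ass}\label{ass:system}
For each $i$, $\Delta_i(x_i,\theta_i,t)=\theta_i^\top{\bm p}_i(x_i,t)$, where the constant vector $\theta_i$ is unknown and the regressor ${\bm p}_i$ is known. Moreover, $\|{\bm p}_i(x_i,t)\|$ is bounded for all $t\ge0$ by a smooth function of $x_i$.
\end{ass}

\begin{ass}\label{ass:cost}
There are constants $0<\underline l\le\overline l$ such that every $f_i$ is $\underline l$-strongly convex and every $\nabla f_i$ is $\overline l$-Lipschitz.
\end{ass}

\begin{ass}\label{ass:graph}
The undirected graph $\mathcal G$ is connected.
\end{ass}

By Assumption~\ref{ass:cost}, $\sum_i f_i$ has a unique minimizer $y^*$, and $\sum_i\nabla f_i(y^*)=0$. By Assumption~\ref{ass:graph}, the kernel of $L$ is spanned by ${\bf 1}$, so its range is ${\bf 1}^\perp$.

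\begin{prop}\label{prob}
Find a distributed controller under which every closed-loop trajectory exists and is bounded on $[0,\infty)$, and $y_i(t)\to y^*$ as $t\to\infty$ for all $i$.
\end{prop}

\begin{rem}
The regularity needed for local existence of solutions is left implicit in \cite{tang}. We take ${\bm p}_i$ to be continuous in $x_i$ and measurable in $t$, which suffices by Carath\'eodory's theorem \cite[Section I.5]{hale}. Solutions are locally absolutely continuous, and formulas for derivatives hold almost everywhere. Our results apply to every maximal solution, so uniqueness is not required.
\end{rem}

\section{Main Results}\label{sec:main}

We first recall the controller of \cite{tang} and its error system, and then prove convergence.

\subsection{Embedded Control Design}

Fix gains $k_{1i},\dots,k_{n_ii}$ such that $s^{n_i}-\sum_{j=1}^{n_i}k_{ji}s^{j-1}$ is Hurwitz. Let $A_i$ be the companion matrix with ones on the superdiagonal and last row $[k_{1i}\ \cdots\ k_{n_ii}]$, and let $P_i$ be the positive definite solution of
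\[
A_i^\top P_i+P_iA_i=-2I_{n_i}.
\]
Denote the first and last standard basis vectors of $\R^{n_i}$ by $b_{1i}$ and $b_{2i}$. For $\e>0$, define the tracking error
\[
\hat x_i=\col(x_{1,i}-r_i,\ \e x_{2,i},\ \dots,\ \e^{n_i-1}x_{n_i,i}).
\]
The controller is
\begin{align}\label{ctr}
\begin{split}
u_i&=-\hat\theta_i^\top{\bm p}_i(x_i,t)+\e^{-n_i}[k_{1i}\ \cdots\ k_{n_ii}]\,\hat x_i,\\
\dot{\hat\theta}_i&={\bm p}_i(x_i,t)\,b_{2i}^\top P_i\hat x_i,\\
\dot r_i&=-\nabla f_i(y_i)-(L\lm)_i,\\
\dot\lm_i&=(Lr)_i.
\end{split}
\end{align}
With $\bar\theta_i=\theta_i-\hat\theta_i$, substitution into \eqref{sys:agent} gives
\begin{equation}\label{sys:tracker}
\dot{\hat x}_i=\frac1\e A_i\hat x_i-b_{1i}\dot r_i+\e^{n_i-1}b_{2i}\bar\theta_i^\top{\bm p}_i,
\qquad
\dot{\bar\theta}_i=-{\bm p}_i\,b_{2i}^\top P_i\hat x_i.
\end{equation}

Since $\col(\nabla f_1(y^*),\dots,\nabla f_N(y^*))$ lies in ${\bf 1}^\perp$, it equals $-L\lm^*$ for some $\lm^*$. Put $\bar y=y-y^*{\bf 1}$, $\bar r=r-y^*{\bf 1}$ and $\bar\lm=\lm-\lm^*$. By Assumption~\ref{ass:cost}, at each time $\nabla f_i(y_i)-\nabla f_i(y^*)=h_i\bar y_i$ for some $h_i\in[\underline l,\overline l]$. With $H=\mathrm{diag}\{h_1,\dots,h_N\}$, the generator reads
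\begin{equation}\label{sys:generator}
\dot{\bar r}=\dot r=-H\bar y-L\bar\lm,\qquad \dot{\bar\lm}=L\bar r.
\end{equation}
The matrix $H$ varies with time, but it will never be differentiated.

\subsection{Solvability Analysis}

Define
\[
\beta=\max_i\|P_ib_{1i}\|,\qquad
c=\overline l+\frac{2\|L\|^2}{\underline l},\qquad
\e^*=\frac{1}{\beta\sqrt{c\,\overline l}}.
\]
The following is Theorem~1 of \cite{tang}, with an explicit range for $\e$.

\begin{thm}\label{thm:online}
Under Assumptions \ref{ass:system}--\ref{ass:graph}, the controller \eqref{ctr} solves Problem~\ref{prob} for every $\e\in(0,\e^*)$, all parameters $\theta_i$ and all initial conditions. Moreover, $\hat x_i(t)\to0$ and $r_i(t)\to y^*$ for all $i$.
\end{thm}

\pb {\it Step 1}: three derivatives. By \eqref{sys:generator}, the symmetry of $L$ and the bounds on $H$,
\begin{align}
\ddt\big(\|\bar r\|^2+\|\bar\lm\|^2\big)=-2\bar r^\top H\bar y
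&=(y-r)^\top H(y-r)-\bar r^\top H\bar r-\bar y^\top H\bar y\notag\\
&\le\overline l\,\|y-r\|^2-\underline l\,\|\bar r\|^2-\|H\bar y\|^2/\,\overline l.\label{eq:energy}
\end{align}
Taking squared norms in $\dot r+L\bar\lm=-H\bar y$ gives $2\dot r^\top L\bar\lm\le\|H\bar y\|^2-\|\dot r\|^2$. Hence
\begin{equation}\label{eq:cross}
\ddt\big(2\bar r^\top L\bar\lm\big)=2\dot r^\top L\bar\lm+2\|L\bar r\|^2
\le\|H\bar y\|^2-\|\dot r\|^2+2\|L\bar r\|^2.
\end{equation}
Let $W=\frac{1}{\e\beta^2}\sum_i\big(\hat x_i^\top P_i\hat x_i+\e^{n_i-1}\|\bar\theta_i\|^2\big)$. Along \eqref{sys:tracker} the terms containing ${\bm p}_i$ cancel. Since $|\hat x_i^\top P_ib_{1i}|\le\beta\|\hat x_i\|$ and $2ab\le a^2+b^2$,
\begin{equation}\label{eq:tracker}
\dot W=\sum_i\Big(-\frac{2\|\hat x_i\|^2}{\e^2\beta^2}-\frac{2\hat x_i^\top P_ib_{1i}\dot r_i}{\e\beta^2}\Big)
\le\|\dot r\|^2-\frac{\|\hat x\|^2}{\e^2\beta^2}.
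\end{equation}

{\it Step 2}: their sum. Set
\[
V=c\big(\|\bar r\|^2+\|\bar\lm\|^2\big)+2\bar r^\top L\bar\lm+W,
\]
and add $c$ times \eqref{eq:energy} to \eqref{eq:cross} and \eqref{eq:tracker}. The terms in $\dot r$ cancel, and those in $H\bar y$ have a nonpositive sum because $c\ge\overline l$. Using $\|y-r\|\le\|\hat x\|$ and $c\,\underline l-2\|L\|^2=\underline l\,\overline l$, we obtain
\begin{equation}\label{eq:sum}
\dot V\le-\Big(\frac1{\e^2\beta^2}-c\,\overline l\Big)\|\hat x\|^2-\underline l\,\overline l\,\|\bar r\|^2.
\end{equation}
The bracket is positive exactly when $\e<\e^*$.

{\it Step 3}: convergence. We have $c>0$ and, by the AM--GM inequality, $c\ge2\sqrt2\,\|L\|$. Thus $c>\|L\|$, and $V$ is a positive definite quadratic form in $(\bar r,\bar\lm,\hat x,\bar\theta)$. By \eqref{eq:sum}, these variables, and therefore $x$, are bounded on the maximal interval of existence. By Assumption~\ref{ass:system} their derivatives are bounded too, and the interval is $[0,\infty)$.

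Integrating \eqref{eq:sum} shows that $\xi=\col(\hat x,\bar r)$ is square integrable. Since $\big|\ddt\|\xi\|^3\big|\le3\|\xi\|^2\|\dot\xi\|$ is then integrable, $\|\xi\|$ has a limit, which must be zero. Finally, $\|\bar y\|\le\|\hat x\|+\|\bar r\|\to0$.
\pe

\begin{rem}
The function $W$ is, up to scaling, the standard adaptive Lyapunov function \cite{krstic1995} used in \cite{tang}. The representation by $H$ and the quadratic form in $(\bar r,\bar\lm)$, with a weight of the same order as $c$, appear in \cite{qu2019}. The energy balance behind \eqref{eq:energy} is classical; see \cite{simpson2017} for its input-output use. The argument with $\|\xi\|^3$ is Tao's alternative to Barbalat's lemma \cite{tao1997}. What differs from these works is the use of \eqref{eq:cross}. There the cross term supplies dissipation in $\dot r$, which is precisely what \eqref{eq:tracker} requires. No dissipation in $\bar\lm$ is used, so the singularity of $L$ causes no difficulty.
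\end{rem}

\begin{rem}
Connectivity was used only to obtain $\lm^*$. Since $\|L\|\le2\max_i\sum_ja_{ij}$, a valid $\e$ can be computed from $\underline l$, $\overline l$, the tracker gains and a bound on the weighted degrees. Neither $N$ nor the algebraic connectivity is needed.
\end{rem}

The same calculation gives Theorem~2 of \cite{tang}, where the gradients can be evaluated at the references.

\begin{thm}\label{thm:offline}
Under Assumptions \ref{ass:system}--\ref{ass:graph}, the controller \eqref{ctr} with $\nabla f_i(r_i)$ in place of $\nabla f_i(y_i)$ solves Problem~\ref{prob} for every $\e>0$.
\end{thm}

\pb Define $h_i$ using $r_i$ instead of $y_i$. Then \eqref{sys:generator}, \eqref{eq:energy} and \eqref{eq:cross} hold with $y$ replaced by $r$, while \eqref{eq:tracker} is unchanged. The term $\|y-r\|^2$ disappears, so the bracket in \eqref{eq:sum} becomes $1/(\e\beta)^2>0$. Step~3 applies as before.
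\pe

\section{Example}\label{sec:example}

We show that the dependence of $\e^*$ on $\|L\|$ and on the Lipschitz constant cannot be removed. Let $l,\omega>0$, and take two agents with
\[
n_i=2,\qquad {\bm p}_i\equiv0,\qquad f_i(s)=\tfrac12 l s^2,\qquad k_{1i}=k_{2i}=-4,\qquad a_{12}=\omega/2.
\]
Then $y^*=0$, $\underline l=\overline l=l$, $\|L\|=\omega$, and
\[
P_i=\begin{bmatrix}9/4&1/4\\1/4&5/16\end{bmatrix},\qquad
\beta=\frac{\sqrt{82}}4,\qquad
\e^*=\frac{4}{\sqrt{82\,(l^2+2\omega^2)}}.
\]
On the invariant subspace $(x_2,r_2,\lm_2)=-(x_1,r_1,\lm_1)$, the closed loop under \eqref{ctr} is
\[
\e^2\ddot y_1=-4(y_1-r_1)-4\e\dot y_1,\qquad
\dot r_1=-ly_1-\omega\lm_1,\qquad
\dot\lm_1=\omega r_1.
\]
Let $\e_0$ be the positive root of $\e_0^2\omega^2+\e_0l=4$. For $\e=\e_0$, direct substitution shows that
\[
y_1=\sin(2t/\e_0),\qquad r_1=2\cos(2t/\e_0),\qquad \lm_1=\e_0\omega\sin(2t/\e_0)
\]
is a solution, and its output does not converge. Since $0<\e_0l<4$,
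\[
\e_0^2(l^2+2\omega^2)=(\e_0l)^2+2(4-\e_0l)<16,
\]
that is, $\e_0<\sqrt{82}\,\e^*<10\,\e^*$. Thus, for all $l$ and $\omega$ in this family, the conclusion of Theorem~\ref{thm:online} holds for $\e<\e^*$ and fails at a value below $10\,\e^*$.

\section{Conclusions}\label{sec:con}

Under the assumptions of \cite{tang}, convergence of the adaptive controller with real-time gradients follows from one explicit quadratic function and a cancellation of the reference velocity. The proof also yields a closed-form gain threshold and covers the controller with known gradient functions. We have not addressed convergence of the parameter estimates, which \cite{tang} studies separately under persistent excitation, or the optimal dependence of the threshold on the ratio $\overline l/\underline l$.

\end{document}
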